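# Robust Counterfactual Explanations With Optimal and Dimension-Free Probabilistic Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation is useful only if it survives later updates of the model. Hamman et al. (2023) certify this through a measure called Stability, assuming that the old and new models have nearly the same Gaussian average at the counterfactual. For $\gamma$-Lipschitz models on $\mathbb R^d$ and Gaussian width $\sigma$, their certificate subtracts a penalty of about $\gamma\sigma\sqrt d$, however many samples are drawn and however well the averages agree. In this work, we reduce this penalty and determine its optimal order. Under their hypothesis, a random perturbation of the counterfactual needs only the dimension-free penalty $O(\gamma\sigma\sqrt{\log(1/\delta)})$ at confidence $1-\delta$. We find the trade-off between penalty and perturbation size with a sharp leading term. If the averages also agree at nearby centers, a *tilted* Stability measure lowers the penalty of the unperturbed counterfactual to $O(\gamma\sigma d/\sqrt{d+N})$, where $N$ grows logarithmically with the precision of the agreement. Perturbation then replaces $d$ by $\min\{d,\log(1/\delta)\}$. For small $\delta$, we prove lower bounds that match these rates up to universal constants.

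## 1. Introduction

A counterfactual explanation (Wachter et al., 2017) tells a rejected applicant which nearby input would have been accepted. Acting on this advice takes time. Meanwhile, the original model $m$ may be replaced by a retrained model $M$. The advice should therefore clear the decision threshold by some safety margin, and a larger margin typically asks more of the applicant.

Hamman et al. (2023) obtained such a margin without restricting how far the parameters move. They average $m$ over Gaussian samples around the counterfactual $x$, and subtract $\gamma$ times the average distance from the samples to $x$. The subtracted term is about $\gamma\sigma\sqrt d$. Since outputs lie in $[0,1]$ and the threshold is $1/2$, the certificate becomes uninformative once this term exceeds $1/2$.

We therefore ask: *What is the smallest margin that protects a counterfactual when only Gaussian averages of the model change are controlled?*

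Table 1 gives the answer. Here $\epsilon'$ is the tolerance on the averages, $\delta$ is the failure probability, and $J=\min\{d,\log(1/\delta)\}$. The quantity $N$ is given in Definition 2. It is about $\log(\gamma\sigma/\epsilon')$ when the averages agree at every center.

| Averages agree | Counterfactual $x$ | Perturbed counterfactual |
|---|---|---|
| at $x$ only | $\epsilon'+\gamma\sigma\sqrt d$ (Hamman et al.) | $\epsilon'+\gamma\sigma\sqrt J$ |
| around $x$ | $\epsilon'+\gamma\sigma\, d/\sqrt{d+N}$ | $\epsilon'+\gamma\sigma\, J/\sqrt{J+N}$ |

*Table 1. Optimal margins for small $\delta$, up to universal constants and truncation at 1.*

Our contributions are as follows.

- **A guarantee with a vanishing penalty:** We introduce Tilted Stability and prove a guarantee that contains the theorem of Hamman et al. as a special case (Theorem 1(a)). If the averages agree on any fixed neighborhood of $x$, its penalty tends to zero with $\epsilon'$.
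- **Dimension-free guarantees:** Recommending one further sample in place of $x$ removes $d$ from the margin (Theorem 1(b), (c)). This needs no additional hypothesis.
- **Impossibility of smaller margins:** No measure and no way of perturbing $x$ improves the orders in Table 1 (Theorem 2 and Corollary 1). Under the original hypothesis, we also identify the leading term for every perturbation budget (Theorem 3).

### 1.1 Related Works

Robustness to model change has been approached through bounded parameter shifts (Upadhyay et al., 2021), local Lipschitz constants (Black et al., 2021), and sampled stability scores for trees (Dutta et al., 2022). The closest work is Hamman et al. (2023; journal version 2024). We take from it the setting, the form of the measure, and the step that passes from a sample average to the value at $x$.

Xu and Wu (2024) allow general sampling distributions and keep the penalty $\gamma$ times the average sample distance. They assume control of the unsmoothed norm $\|m-M\|_{L^2(\mu)}$. For the Gaussian $\mu$ relevant here, a bound on that norm is stronger than our hypothesis, so our lower bounds do not concern their setting. Other recent guarantees use parameter-space structure, such as Rashomon ellipsoids (Turbal et al., 2025) or Bayesian posteriors (Duell and Fan, 2026). Pawelczyk et al. (2022) study noise in a counterfactual as a source of invalidation, whereas we add it deliberately.

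Several ideas come from analysis. Logarithmic rates are characteristic of Gaussian deconvolution (Carroll and Hall, 1988; Dedecker and Michel, 2013). That a Lipschitz function without low frequencies must be small is the principle behind the Bohr and Jackson inequalities; see Newman and Shapiro (1964) for higher dimensions. Related Gaussian inequalities for tail spaces and polynomials appear in Eskenazis and Ivanisvili (2023) and Chen et al. (2026). Applying a spectral gap to an exponential test function is a standard route to concentration (Ledoux, 2001). The extremal role of distance functions in deviations from the mean, which underlies Theorem 3, is studied by Dzindzalieta (2012).

## 2. Preliminaries

Let $|\cdot|$ denote the Euclidean norm. The original model $m:\mathbb R^d\to[0,1]$ is $\gamma_m$-Lipschitz. The updated model $M:\mathbb R^d\to[0,1]$ is random and $\gamma$-Lipschitz, where $\gamma>0$ and $\gamma_m\le\gamma$. Put $L=\gamma+\gamma_m$. A point is *valid* for a model if its output is at least $1/2$.

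We write $G\sim\mathcal N(0,I_d)$ and $P_\sigma f(y)=\mathbb E f(y+\sigma G)$ for $\sigma>0$. All sampled or recommended points are independent of $M$. The notation $A\asymp B$ means that $A/B$ lies between two positive universal constants.

### 2.1 Background on Stability

**Definition 1 (Naturally-Occurring Model Change; Hamman et al., 2023).** A change as above is *naturally-occurring* if $\mathbb E M(y)=m(y)$ for all $y$, and $\operatorname{Var}M(y)\le\nu$ on the data manifold, for a given $\nu>0$.

For independent $X_1,\dots,X_k\sim\mathcal N(x,\sigma^2I_d)$, let
$$R_{k,\sigma^2}(x,m)=\frac1k\sum_{i=1}^k\big(m(X_i)-\gamma|x-X_i|\big),\qquad Z=\frac1k\sum_{i=1}^k(m-M)(X_i).$$
The main theorem of Hamman et al. assumes a naturally-occurring change with $|\mathbb E[Z\mid M]-\mathbb EZ|<\epsilon'$. It concludes that, for $\epsilon>2\epsilon'$,
$$\Pr\big(M(x)\ge R_{k,\sigma^2}(x,m)-\epsilon\big)\ge1-\exp\Big(-\frac{k\epsilon^2}{8L^2\sigma^2}\Big).\tag{1}$$
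Since $\mathbb EZ=0$, the hypothesis says that $|P_\sigma(m-M)(x)|<\epsilon'$.

**Goals:** The sampling error in (1) decays with $k$, but the penalty inside $R_{k,\sigma^2}$ does not. We aim to (i) reduce this penalty, and (ii) show that it cannot be reduced further.

## 3. Main Theoretical Contributions

We first place the hypothesis of (1) in a one-parameter family. We then define our measure, state its guarantee, and give matching impossibility results.

### 3.1 Smoothed Agreement

**Definition 2 (Smoothed Agreement).** Let $0\le s\le\sigma$ and $\epsilon'>0$. The models have *$(s,\epsilon')$-agreement at $x$* if, for almost every realization of $M$,
$$\mathbb E_G\Big[\big(P_\sigma(m-M)(x+sG)\big)^2\Big]\le\epsilon'^2 .$$
We set
$$S=\sqrt{\sigma^2+s^2},\qquad \ell=\max\Big\{0,\log\frac{L\sigma}{\epsilon'}\Big\},\qquad N=\frac{\ell}{\log(e\sigma/s)},$$
with $N=0$ when $s=0$.

The case $s=0$ is the hypothesis of (1), with a non-strict inequality. The case $s>0$ is an additional assumption, which arises when (1) is meant to apply to all candidates in a region being searched. If the hypothesis of (1) holds at every center, we may take $s=\sigma$, and then $N=\ell$.

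**Remark 1 (A Ball Suffices).** Suppose $|P_\sigma(m-M)|\le\epsilon'$ on a ball of radius $r_0$ around $x$. Put $s=\min\{\sigma,r_0/(\sqrt d+2\sqrt\ell)\}$. Since $P_\sigma(m-M)$ is $L$-Lipschitz,
$$|P_\sigma(m-M)(x+sG)|\le\epsilon'+L\sigma\big(|G|-\sqrt d-2\sqrt\ell\big)_+ .$$
By Gaussian concentration, the last term has $L^2$ norm at most $\sqrt2L\sigma e^{-\ell}\le\sqrt2\epsilon'$. Hence $(s,3\epsilon')$-agreement holds.

### 3.2 A Measure of Robustness With Optimal Guarantees on Validity

#### 3.2.1 Proposed Measure: Tilted Stability

**Definition 3 (Tilted Stability).** For an integer $n\ge0$, let $Q_n$ be the distribution on $\mathbb R^d$ with density proportional to
$$\exp\Big(-\frac{|z|^2}2-\frac{\sqrt n}2|z|\Big).$$
Draw $W_0,\dots,W_k$ independently from $Q_n$, and put $X_i=x+SW_i$. The *Tilted Stability* of $x$ is
$$R^{(n)}_k(x,m)=\frac1k\sum_{i=1}^k\big(m(X_i)-\gamma|x-X_i|\big).$$
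We call $X_0$ the *perturbed counterfactual*.

#### 3.2.2 Probabilistic Guarantee

**Theorem 1 (Probabilistic Guarantee).** *Assume $(s,\epsilon')$-agreement at $x$, and let $n$ be an integer with $0\le n\le N/6$. Put*
$$\rho_n=\frac d{\sqrt{d+n/4}},\qquad \epsilon_0=\epsilon',\qquad \epsilon_n=\frac{6LS}{\sqrt n}\quad(n\ge1).$$
*Then $\mathbb E|x-X_i|\le S\rho_n$, and the following hold for all $t>0$.*

*(a) The counterfactual $x$ satisfies*
$$\Pr\big(M(x)\ge R_k^{(n)}(x,m)-\epsilon_n-t\big)\ge1-\exp\Big(-\frac{kt^2}{2L^2S^2}\Big).$$
*Moreover, $M(x)\ge m(x)-\epsilon_n-LS\rho_n$ almost surely.*

*(b) The perturbed counterfactual needs no distance penalty:*
$$\Pr\Big(M(X_0)\ge\frac1k\sum_{i=1}^km(X_i)-\epsilon_n-t\Big)\ge1-\exp\Big(-\frac{t^2}{2S^2(\gamma^2+\gamma_m^2/k)}\Big).$$

*(c) It also satisfies*
$$\Pr\big(M(X_0)\ge m(X_0)-\epsilon_n-t\big)\ge1-\exp\Big(-\max\Big\{\frac{t^2}{2L^2S^2},\frac{\sqrt n\,t}{2LS}\Big\}\Big).$$

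Taking $s=n=0$ and $t=\epsilon-\epsilon'>\epsilon/2$ in (a) recovers (1). For fixed $s>0$ and $n=\lfloor N/6\rfloor$, the total loss $\epsilon_n+\gamma S\rho_n$ tends to zero as $\epsilon'\to0$.

The bounds in (b) and (c) do not involve $d$. To illustrate, take $s=0$ and $\gamma=1$, together with the values $\sigma=0.1$, $k=1000$ and $d=40$ reported by Hamman et al. for the HELOC dataset. The expected penalty in (1) is about $0.63$, which exceeds $1/2$. Part (b) gives 99% confidence with margin $\epsilon'+0.31$.

**Intuition Behind the Result:** Agreement at one center does not detect a dent in $M$ around $x$ that is narrower than the Gaussian shell of radius $\sigma\sqrt d$. A random point of the shell is unlikely to fall into any such dent. Agreement at nearby centers gives more, because it forces the low-degree Hermite coefficients of $m-M$ to be tiny. This keeps the averages of $m-M$ small under distributions much narrower than the Gaussian.

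*Proof Sketch:* For $n=0$, the theorem follows directly from Gaussian concentration. For $n\ge1$, we need the following lemma. Let $\phi$ be the standard Gaussian measure, let $\|\cdot\|_p$ be the $L^p(\phi)$ norm, and let $\Pi_n$ be the orthogonal projection onto polynomials of degree at most $n$.

**Lemma 1 (Deviation Bound Under Tilting).** *Let $n\ge1$. Let $f:\mathbb R^d\to\mathbb R$ be bounded and 1-Lipschitz, with $3^{5n/2}\|\Pi_{5n}f\|_2\le1/(2\sqrt n)$. Then every $\sqrt n$-Lipschitz function $V$ satisfies*
$$\int f^2e^V\,d\phi\le\frac{36}n\int e^V\,d\phi .$$

We apply this to a rescaling $f$ of $m-M$. The choice $V=-\frac{\sqrt n}2|z|$ bounds the mean of $f$ under $Q_n$, which gives (a) and (b). Adding a multiple of $f$ to $V$ bounds its moment generating function, which gives (c). Complete proofs are in Appendices B and C.

#### 3.2.3 Consequence for the Practical Relaxation

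The algorithms of Hamman et al. use the relaxed measure
$$\hat R(y,m)=\frac1k\sum_{i=1}^k\big(m(y_i)-|m(y)-m(y_i)|\big),$$
where the $y_i$ are sampled around $y$. This measure is not covered by (1). Each summand is at most $m(y)$. Therefore the almost sure bound in (a) and the bound in (c) remain true with $\hat R(x,m)$ and $\hat R(X_0,m)$ in place of $m(x)$ and $m(X_0)$.

### 3.3 Impossibility of Smaller Margins

Call a change *admissible* if it is naturally-occurring and has $(s,\epsilon')$-agreement at $x$. For $1\le j\le d$, put
$$\Delta_j=\min\Big\{1,\ \epsilon'+\frac{\gamma\sigma j}{\sqrt{j+N}}\Big\},\qquad r=\frac{\sigma d}{\sqrt{d+N}},\qquad p=\min\Big\{\frac12,2\nu\Big\},\qquad c=10^{-4}.$$

**Theorem 2 (Impossibility).** *Let $m\equiv1/2$.*

*(a) There is an admissible $M$ such that, with probability at least $p$, we have $M\le\frac12-c\Delta_d$ on the whole ball $|y-x|\le cr$.*

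*(b) For each integer $1\le j\le d$, there is an admissible $M$ such that every $y\in\mathbb R^d$ satisfies*
$$\Pr\big(M(y)\le\tfrac12-c\Delta_j\big)\ge p\,100^{-j}.$$

*When $s=\sigma$, these changes satisfy $|P_\sigma(m-M)|<\epsilon'$ at every center.*

The distribution of $M$ is fixed before a measure or a recommended point is chosen, so the theorem constrains every certification procedure.

To compare it with Theorem 1, define the *optimal margin* $\Delta^*(b,\delta)$ as the infimum of all $\Delta\ge0$ with the following property. For every $m$, there is a random point $Y$ with $\mathbb E|Y-x|\le b$ such that $\Pr(M(Y)\ge m(Y)-\Delta)\ge1-\delta$ for all admissible $M$.

**Corollary 1 (Optimal Margin).** *Let $0<\delta\le\min\{10^{-4},p^2/2\}$ and $J=\min\{d,\log(1/\delta)\}$. Then*
$$\Delta^*(b,\delta)\asymp\begin{cases}\Delta_d,&0\le b\le cr/2,\\ \Delta_J,&b\ge10r.\end{cases}$$

Thus the size of our perturbation is also of optimal order whenever $\Delta_J\ll\Delta_d$. Some relation between $\delta$ and $\nu$ is necessary, since Chebyshev's inequality already gives the margin $\sqrt{\nu/\delta}$ on the data manifold.

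Under the original hypothesis, we can be more precise. Let $d\ge2$ and $0<\delta\le1/2$, and let $\Theta$ be uniform on the unit sphere. Define $\alpha\in[0,\pi/2)$ by $\Pr(\Theta_1\ge\sin\alpha)=\delta$. For $\beta\ge0$, put
$$\Gamma(\beta)=\min_{0\le t\le\beta}\sqrt{d+t^2-2t\sqrt d\cos\alpha}.$$
The minimum is attained at $t_*=\min\{\beta,\sqrt d\cos\alpha\}$.

**Theorem 3 (Sharp Trade-Off).** *Let $s=0$.*

*(a) Under $(0,\epsilon')$-agreement, the point $Y=x+\sigma t_*\Theta$ satisfies*
$$\Pr\big(M(Y)\ge P_\sigma m(x)-\epsilon'-\gamma\sigma(\Gamma(\beta)+3)\big)\ge1-\delta .$$

*(b) Let $m\equiv1/2$ and $\epsilon'+\gamma\sigma\Gamma(\beta)\le1/2$. There is an admissible $M$ such that every $y$ with $|y-x|\le\sigma\beta$ satisfies*
$$\Pr\big(M(y)\le P_\sigma m(x)-\epsilon'-\gamma\sigma(\Gamma(\beta)-3)\big)\ge p\delta .$$

The two parts differ only by $6\gamma\sigma$ in the margin and by the factor $p$ in the probability. As $\beta$ grows, $\Gamma$ decreases from $\sqrt d$ to $\sqrt d\sin\alpha\le\sqrt{2\log(1/\delta)}$. In particular, taking $\beta=0$ shows that the leading term of (1) can be improved at high confidence only by moving $x$ or by assuming more. Proofs are in Appendices D and E.

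## 4. Generating Robust Counterfactuals Using the Guarantee

Theorem 1(c) yields a final step that can follow any base method.

**Algorithm 1 (Perturb and Test).** The inputs are a candidate $x$ with $(s,\epsilon')$-agreement, an integer $0\le n\le N/6$, a number of trials $K$, and a level $\delta$.

1. Set $\Delta=\epsilon_n+LS\min\{\sqrt{2\log(K/\delta)},\ 2\log(K/\delta)/\sqrt n\}$, omitting the second entry if $n=0$.
2. Draw $K$ independent perturbed counterfactuals.
3. Return the first point $Y$ with $m(Y)\ge1/2+\Delta$, or report that there is none.

By a union bound, the probability of returning a point that is invalid under $M$ is at most $\delta$. Each draw requires only a uniform direction and a one-dimensional log-concave radius. By symmetry, a draw increases the expected squared distance to the applicant's original input by $S^2\,\mathbb E|W_0|^2\le S^2d$.

## 5. Discussion

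The penalty $\gamma\sigma\sqrt d$ is the price of certifying one prescribed point from one Gaussian average. Perturbing the point removes the dimension, and controlling nearby averages makes the penalty vanish with the tolerance. Corollary 1 determines the combined effect.

**Limitations and Broader Impact:** Our results are theoretical, and we report no experiments. As in (1), bounds on $\gamma$ and $\epsilon'$ must be supplied. The constants for $n\ge1$ are not optimized. Tilting changes the order of the margin only when $N\gg d$ for the unperturbed point, or $N\gg J$ for the perturbed one. This requires very accurate agreement, which Theorem 2 shows to be unavoidable. Our lower bounds range over Lipschitz models, so a particular training procedure may permit smaller margins. Finally, a perturbed counterfactual need not be sparse or lie on the data manifold, and identical applicants may receive different advice.

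## References

- Black, E., Wang, Z., Fredrikson, M., and Datta, A. Consistent counterfactuals for deep models. arXiv:2110.03109, 2021.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- Carroll, R. and Hall, P. Optimal rates of convergence for deconvolving a density. *JASA*, 1988.
- Chen, F., Chewi, S., Lu, J., and Zhang, M. S. Sharp Gaussian divergence and Bernstein–Markov inequalities. arXiv:2609.32851, 2026.
- Dedecker, J. and Michel, B. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. arXiv:1302.6103, 2013.
- Duell, J. and Fan, X. Provably robust Bayesian counterfactual explanations under model changes. arXiv:2601.16659, 2026.
- Dutta, S., Long, J., Mishra, S., Tilli, C., and Magazzeni, D. Robust counterfactual explanations for tree-based ensembles. *ICML*, 2022.
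- Dzindzalieta, D. Extremal Lipschitz functions in the deviation inequalities from the mean. arXiv:1205.6300, 2012.
- Eskenazis, A. and Ivanisvili, P. Sharp growth of the Ornstein–Uhlenbeck operator on Gaussian tail spaces. *Israel J. Math.*, 2023.
- Hamman, F., Noorani, E., Mishra, S., Magazzeni, D., and Dutta, S. Robust counterfactual explanations for neural networks with probabilistic guarantees. *ICML*, 2023. arXiv:2305.11997.
- Hamman, F., Noorani, E., Mishra, S., Magazzeni, D., and Dutta, S. Robust algorithmic recourse under model multiplicity with probabilistic guarantees. *IEEE J. Sel. Areas Inf. Theory*, 2024.
- Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Newman, D. J. and Shapiro, H. S. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.
- Pawelczyk, M., Datta, T., van den Heuvel, J., Kasneci, G., and Lakkaraju, H. Probabilistically robust recourse. arXiv:2203.06768, 2022.
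- Turbal, B., Voitsitska, I., and Semenova, L. ElliCE: Efficient and provably robust algorithmic recourse via the Rashomon sets. *NeurIPS*, 2025.
- Upadhyay, S., Joshi, S., and Lakkaraju, H. Towards robust and reliable algorithmic recourse. *NeurIPS*, 2021.
- Wachter, S., Mittelstadt, B., and Russell, C. Counterfactual explanations without opening the black box. *Harv. J. L. & Tech.*, 2017.
- Xu, A. and Wu, T. Generally-occurring model change for robust counterfactual explanations. arXiv:2407.11426, 2024.

## Appendix A. Relevant Inequalities

We use four standard results. For the first two, see Janson (1997). The third combines Gaussian concentration with the contraction theorem of Caffarelli (2000). For the fourth, see Ledoux (2001).

**Lemma 2 (Hermite Expansion).** *Write $g=\sum_{i\ge0}g_i$ for the orthogonal decomposition of $g\in L^2(\phi)$ by Hermite degree. For $0\le\theta\le1$, the operator $T_\theta g(z)=\mathbb Eg(\theta z+\sqrt{1-\theta^2}\,G)$ satisfies $T_\theta g=\sum_i\theta^ig_i$. If $g$ is locally Lipschitz and $|\nabla g|\in L^2(\phi)$, then $\|\nabla g\|_2^2=\sum_i i\|g_i\|_2^2$. In particular,*
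$$\|g-\Pi_ng\|_2\le\frac{\|\nabla g\|_2}{\sqrt{n+1}},\qquad\text{and}\qquad\|\nabla q\|_2\le\sqrt n\,\|q\|_2\ \text{ if }\deg q\le n .$$

**Lemma 3 (Hypercontractivity).** *A polynomial $q$ of degree at most $n$ satisfies $\|q\|_4\le3^{n/2}\|q\|_2$. Since $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$, it also satisfies $\|q\|_2\le3^n\|q\|_1$.*

**Lemma 4 (Concentration).** *Suppose $W$ has a log-concave density with respect to a standard Gaussian measure, and $g$ is $a$-Lipschitz. Then $\Pr(g(W)>\mathbb Eg(W)+t)\le e^{-t^2/(2a^2)}$ for $t>0$.*

**Lemma 5 (Lévy's Isoperimetric Inequality).** *Let $A$ be a closed subset of the sphere whose measure is at least that of a spherical cap $C$. Then the geodesic distance from $\Theta$ to $A$ is stochastically dominated by the geodesic distance from $\Theta$ to $C$.*

## Appendix B. Proof of Lemma 1

**Step 1: Multiplication by $f$ is small on low-degree polynomials.** Let
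$$B=\sup\{\|fq\|_2:\deg q\le n,\ \|q\|_2=1\},$$
which is finite because $f$ is bounded. Fix such a $q$. If $\deg w\le4n$ and $\|w\|_2=1$, then $\deg(qw)\le5n$, and Lemma 3 gives
$$|\langle fq,w\rangle|=|\langle\Pi_{5n}f,qw\rangle|\le\|\Pi_{5n}f\|_2\|q\|_4\|w\|_4\le3^{5n/2}\|\Pi_{5n}f\|_2\le\frac1{2\sqrt n}.$$
Hence $\|\Pi_{4n}(fq)\|_2\le1/(2\sqrt n)$.

Each partial derivative of $q$ has degree at most $n$. Thus $\|f\nabla q\|_2\le B\|\nabla q\|_2\le B\sqrt n$. Since $|\nabla f|\le1$ almost everywhere, Lemma 2 gives
$$\|fq-\Pi_{4n}(fq)\|_2\le\frac{\|q\nabla f\|_2+\|f\nabla q\|_2}{2\sqrt n}\le\frac1{2\sqrt n}+\frac B2 .$$
Adding the two bounds and taking the supremum over $q$ yields $B\le1/\sqrt n+B/2$. Therefore $B\le2/\sqrt n$.

**Step 2: From polynomials to exponentials.** Put $\psi=e^{V/2}$, so that $|\nabla\psi|\le\frac{\sqrt n}2\psi$ almost everywhere. The function $f\psi$ is locally Lipschitz. It and its gradient grow at most exponentially, so both are in $L^2(\phi)$.

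For $\deg q\le n$, we have $|\langle f\psi,q\rangle|=|\langle\psi,fq\rangle|\le B\|\psi\|_2\|q\|_2$. Hence
$$\|\Pi_n(f\psi)\|_2\le\frac2{\sqrt n}\|\psi\|_2 .$$
By Lemma 2,
$$\|f\psi-\Pi_n(f\psi)\|_2\le\frac{\|\psi\nabla f\|_2+\|f\nabla\psi\|_2}{\sqrt n}\le\frac{\|\psi\|_2}{\sqrt n}+\frac12\|f\psi\|_2 .$$
Adding and rearranging gives $\|f\psi\|_2\le6\|\psi\|_2/\sqrt n$. Squaring proves the lemma. ∎

## Appendix C. Proof of the Probabilistic Guarantee

Put $\lambda=\sqrt n/2$ and let $W\sim Q_n$.

**Sampling radius.** The density of $|W|$ is proportional to $v^{d-1}e^{-v^2/2-\lambda v}$. Integrating the derivative of $v^de^{-v^2/2-\lambda v}$ over $(0,\infty)$ gives
$$d=\mathbb E|W|^2+\lambda\mathbb E|W|\ge(\mathbb E|W|)^2+\lambda\mathbb E|W| .$$
Solving this quadratic inequality,
$$\mathbb E|W|\le\frac d{\sqrt{d+\lambda^2/4}+\lambda/2}\le\frac d{\sqrt{d+\lambda^2}}=\rho_n .$$

**Bias.** Fix a realization of $M$ that satisfies Definition 2. By independence, it suffices to prove each bound for this realization. The function
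$$f(z)=\frac{(m-M)(x+Sz)}{LS}$$
is bounded and 1-Lipschitz. With $\theta=s/S$, we have $T_\theta f(z)=P_\sigma(m-M)(x+sz)/(LS)$. Hence $\|T_\theta f\|_2\le\epsilon'/(LS)$. We claim that
$$LS\,\mathbb Ef(W)\le\epsilon_n .\tag{2}$$

If $n=0$, then $\mathbb Ef(W)=\int T_\theta f\,d\phi\le\|T_\theta f\|_2$, which proves (2).

If $n\ge1$, then $s>0$ and $\ell\ge6n\log(e\sigma/s)$. Consequently $\|T_\theta f\|_2\le e^{-\ell}\le(e\sigma/s)^{-6n}$. Also, $S\le\sqrt2\sigma$ implies $\sqrt3/\theta\le\sqrt6\,\sigma/s\le e\sigma/s$. By Lemma 2,
$$3^{5n/2}\|\Pi_{5n}f\|_2\le(\sqrt3/\theta)^{5n}\|T_\theta f\|_2\le(e\sigma/s)^{-n}\le e^{-n}\le\frac1{2\sqrt n}.$$
So Lemma 1 applies. For $0\le u\le\lambda$, the function $V_u(z)=-\lambda|z|+uf(z)$ is $\sqrt n$-Lipschitz. Lemma 1 and the Cauchy–Schwarz inequality give
$$\frac{d}{du}\log\mathbb Ee^{uf(W)}=\frac{\int fe^{V_u}d\phi}{\int e^{V_u}d\phi}\le\frac6{\sqrt n}.\tag{3}$$
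At $u=0$, this is (2).

**Part (a).** Let $Z=\frac{LS}k\sum_{i=1}^kf(W_i)$. Averaging the inequalities $M(x)\ge M(X_i)-\gamma|x-X_i|$ gives $M(x)\ge R_k^{(n)}(x,m)-Z$.

As a function of $(W_1,\dots,W_k)$, the variable $Z$ is $LS/\sqrt k$-Lipschitz. Its mean is at most $\epsilon_n$ by (2). Products of $Q_n$ have log-concave density with respect to the Gaussian measure, so Lemma 4 proves the first assertion. The second follows from (2) and $f(0)\le\mathbb Ef(W)+\mathbb E|W|$.

**Part (b).** The variable $\frac1k\sum_{i=1}^km(X_i)-M(X_0)$ has mean $LS\,\mathbb Ef(W)\le\epsilon_n$. By Cauchy–Schwarz, it is $S\sqrt{\gamma^2+\gamma_m^2/k}$-Lipschitz in $(W_0,\dots,W_k)$. Apply Lemma 4.

**Part (c).** We have $m(X_0)-M(X_0)=LSf(W_0)$. The first exponent follows from (2) and Lemma 4. The second is zero when $n=0$. For $n\ge1$, integrating (3) over $[0,\lambda]$ gives $\mathbb Ee^{\lambda f(W)}\le e^{6\lambda/\sqrt n}$. Markov's inequality then yields
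$$\Pr\Big(f(W)>\frac6{\sqrt n}+\frac t{LS}\Big)\le\exp\Big(-\frac{\sqrt n\,t}{2LS}\Big).\qquad∎$$

## Appendix D. Proofs of Theorem 2 and Corollary 1

### D.1 Dents That Smoothing Does Not Detect

Fix an integer $1\le j\le d$. Write $\bar z$ for the first $j$ coordinates of $z\in\mathbb R^d$, and put
$$a=\frac{\sqrt j}{100},\qquad\kappa=\sqrt{\frac{2(j+N)}j},\qquad h=\frac a\kappa=\frac j{100\sqrt{2(j+N)}},\qquad D=\lceil4N\rceil,\qquad T=T_{1/\sqrt2}.$$

**Lemma 6.** *For every $u\in\mathbb R^j$, there is a 3-Lipschitz function $f_u:\mathbb R^d\to[-2h,2h]$ such that:*

1. *$f_u(z)\ge h/8$ whenever $\operatorname{dist}(\kappa\bar z+u,\mathbb Z^j)\le a/2$;*
2. *$\Pi_Df_u=0$;*
3. *$\|Tf_u\|_\infty\le e^{-N}$.*

*Proof.* **Removing low frequencies.** Consider the periodic 1-Lipschitz function $H(v)=(a-\operatorname{dist}(v,\mathbb Z^j))_+$ on $\mathbb R^j$. A ball of radius $a$ has volume at most $(2\pi ea^2/j)^{j/2}\le20^{-j}$. Hence every Fourier coefficient satisfies $|\hat H(\omega)|\le a\,20^{-j}$.

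Since $\sum_{\omega\in\mathbb Z^j}e^{-|\omega|^2}\le1.8^j$, at most $(1.8e)^j\le5^j$ frequencies have $|\omega|^2\le j$. The part of the Fourier series carried by these frequencies is therefore bounded by $a4^{-j}\le a/4$. Its Lipschitz constant is at most $2\pi\sqrt j\,a4^{-j}\le1$.

Let $F$ be $H$ minus this part, and put $g(z)=F(\kappa\bar z+u)/\kappa$. Then $g$ is 2-Lipschitz, $|g|\le5h/4$, and $g\ge h/4$ on the set in item 1.

The operator $T$ smooths $F$ with a Gaussian of variance $\kappa^2/2\ge1$. For $|\omega|^2>j$, we have $\pi^2\kappa^2|\omega|^2\ge9\kappa^2j+|\omega|^2$. Therefore
$$\|Tg\|_\infty\le h\,20^{-j}\sum_{|\omega|^2>j}e^{-\pi^2\kappa^2|\omega|^2}\le he^{-18(j+N)}.\tag{4}$$

**Removing low Hermite degrees.** The operator $T$ is invertible on polynomials of degree at most $D$. Put $q_0=T^{-2}\Pi_DTg$. By Lemma 2, $Tq_0=\Pi_Dg$ and $\|q_0\|_2\le2^D\|Tg\|_2$.

By Lemma 3, the functional $q\mapsto\langle q_0,q\rangle$ on these polynomials has norm at most $3^D\|q_0\|_2$ with respect to $\|\cdot\|_1$. The Hahn–Banach theorem therefore gives $\zeta\in L^\infty(\phi)$ with $\Pi_D\zeta=q_0$ and
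$$\|\zeta\|_\infty\le6^Dhe^{-18(j+N)}\le he^{-10(j+N)}\le\min\{h/8,\ e^{-N}/2\}.$$
Here we used $D\le4(j+N)$, $6<e^2$ and $h\le\sqrt j/100$.

We have $|T\zeta|\le\|\zeta\|_\infty$. Moreover, $\nabla T\zeta(z)=\mathbb E[G\,\zeta((z+G)/\sqrt2)]$, so $T\zeta$ is $\|\zeta\|_\infty$-Lipschitz.

Set $f_u=g-T\zeta$. The range, the Lipschitz bound and item 1 follow from these estimates. Item 2 holds because $\Pi_DT\zeta=Tq_0=\Pi_Dg$. Item 3 follows from (4) and the bound on $\zeta$. ∎

### D.2 Proof of Theorem 2

Let $\xi$ equal $1$ and $-1$ with probability $p$ each, and $0$ otherwise. Suppose $w$ is a random $\gamma$-Lipschitz function, independent of $\xi$, with $|w|\le1/2$. Then
$$M=\tfrac12-\xi w\tag{5}$$
takes values in $[0,1]$, has mean $1/2$, and has variance at most $p/2\le\nu$ at every point. It is therefore a naturally-occurring change of $m\equiv1/2$.

With $f_u$ from Lemma 6, define
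$$w_u(y)=\frac{\min\{\epsilon',1\}}4+A\,f_u\Big(\frac{y-x}S\Big),\qquad A=\min\Big\{\frac{\gamma\sigma}6,\frac1{8h}\Big\}.$$
This function is $\gamma$-Lipschitz and satisfies $|w_u|\le1/2$.

**Agreement.** Let $\theta=s/S$. Since $\Pi_Df_u=0$, Lemma 2 gives
$$\|T_\theta f_u\|_2\le\theta^{D+1}\|f_u\|_2\le3\theta^{D+1}.$$
This vanishes when $s=0$. When $s>0$, the bounds $\theta\le s/\sigma$ and $\theta^3\le2^{-3/2}<1/e$ imply $\theta^4\le s/(e\sigma)$. Hence $\theta^{D+1}\le e^{-\ell}$.

Since $\gamma\sigma e^{-\ell}\le\epsilon'$, the $L^2$ norm of $P_\sigma w_u(x+sG)$ is at most $\epsilon'/4+\epsilon'/2<\epsilon'$. Thus (5) is admissible whenever $w$ is drawn from finitely many of the $w_u$.

If $s=\sigma$, then $T_\theta=T$ and $N=\ell$. Item 3 of Lemma 6 then gives $|P_\sigma w_u|\le\epsilon'/4+\epsilon'/6<\epsilon'$ everywhere.

**Depth.** If $z=(y-x)/S$ lies in the set in item 1 of Lemma 6, then
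$$w_u(y)\ge\frac{\min\{\epsilon',1\}}4+\min\Big\{\frac{\gamma\sigma h}{48},\frac1{64}\Big\}\ge c\Delta_j .\tag{6}$$

For (a), take $j=d$ and $w=w_0$. Then (6) holds whenever $|y-x|\le Sh/2$, and $Sh/2\ge cr$. The event $\xi=1$ has probability $p$.

For (b), take $w=w_U$ with $U$ uniform on $\{0,\frac1{100},\dots,\frac{99}{100}\}^j$. For each $z$, at least one value of $U$ puts every coordinate of $\kappa\bar z+U$ within $1/200$ of an integer. The distance to $\mathbb Z^j$ is then at most $a/2$. Hence (6) and $\xi=1$ hold together with probability at least $p\,100^{-j}$. ∎

### D.3 Proof of Corollary 1

**Lower bounds.** If $b\le cr/2$, Markov's inequality gives $\Pr(|Y-x|\le cr)\ge1/2$. By Theorem 2(a), every margin below $c\Delta_d$ fails with probability at least $p/2>\delta$.

For arbitrary $b$, take $j=\min\{d,\lfloor\log(1/\delta)/\log10^4\rfloor\}$. Then $j\ge1$ and $J/19\le j\le J$, so $\Delta_j\ge\Delta_J/19$. By Theorem 2(b), every margin below $c\Delta_j$ fails with probability at least $p\,100^{-j}\ge p\sqrt\delta>\delta$.

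**Upper bounds.** The margin 1 always suffices, and $LS\le2\sqrt2\gamma\sigma$.

First take $Y=x$ and use the almost sure bound in Theorem 1(a).

- If $N<6d$, choose $n=0$. The margin is $\epsilon'+LS\sqrt d$.
- Otherwise, choose $n=\lfloor N/6\rfloor\ge N/12$. The margin is at most $LS(6+2d)/\sqrt n$.

In both cases the margin is $O(\epsilon'+\gamma\sigma d/\sqrt{d+N})$. This proves the first upper bound, and also the second when $J=d$.

Now suppose $J=\log(1/\delta)<d$. Take $Y=X_0$ and use Theorem 1(c).

- If $N<6J$, choose $n=0$. The margin is $\epsilon'+LS\sqrt{2J}$, and $\mathbb E|Y-x|\le S\sqrt d\le\sqrt{14}\,r$.
- Otherwise, choose $n=\lfloor N/6\rfloor\ge N/12$. The margin is at most $LS(6+2J)/\sqrt n$, and $\mathbb E|Y-x|\le S\rho_n\le\sqrt{96}\,r$.

In both cases the margin is $O(\epsilon'+\gamma\sigma J/\sqrt{J+N})$, and $\mathbb E|Y-x|\le10r$. ∎

## Appendix E. Proof of Theorem 3

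Write $\Gamma=\Gamma(\beta)$ and $\chi_t(\omega)=|\sqrt d\,e^{i\omega}-t|$ for $t\ge0$. This is the distance between two vectors of lengths $\sqrt d$ and $t$ at angle $\omega$. It is nondecreasing and $\sqrt d$-Lipschitz on $[0,\pi]$, and $\Gamma=\min_{0\le t\le\beta}\chi_t(\alpha)$.

The geodesic distance from $\Theta$ to the cap $\{v:v_1\ge\sin\alpha\}$ is $\Omega=(\alpha-\arcsin\Theta_1)_+$. We will use the estimates
$$\sqrt d\;\mathbb E|\Omega-\alpha|\le\frac\pi2\sqrt d\;\mathbb E|\Theta_1|\le\frac\pi2,\qquad\mathbb E\big||G|-\sqrt d\big|\le\frac{\mathbb E\big||G|^2-d\big|}{\sqrt d}\le\sqrt2 .\tag{7}$$
The second implies $|\mathbb Eg(G)-\mathbb Eg(\sqrt d\,\Theta)|\le\sqrt2$ for every 1-Lipschitz $g$. Note that $\pi/2+\sqrt2<3$.

**Part (a).** Fix $M$, and put $g(z)=M(x+\sigma z)/(\gamma\sigma)$, which is 1-Lipschitz. Let $\tau$ be the least number with $\Pr(g(t_*\Theta)\le\tau)\ge\delta$. Then $\Pr(g(t_*\Theta)<\tau)\le\delta$.

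The set $A$ of unit vectors $v$ with $g(t_*v)\le\tau$ is closed and has measure at least $\delta$. If $\Omega_A$ is the geodesic distance from $\Theta$ to $A$, then $g(\sqrt d\,\Theta)\le\tau+\chi_{t_*}(\Omega_A)$. By Lemma 5 and (7),
$$\mathbb Eg(G)\le\sqrt2+\tau+\mathbb E\chi_{t_*}(\Omega)\le\tau+\Gamma+3 .$$
On the other hand, $\gamma\sigma\,\mathbb Eg(G)=P_\sigma M(x)\ge P_\sigma m(x)-\epsilon'$. Hence, with probability at least $1-\delta$,
$$M(Y)\ge\gamma\sigma\tau\ge P_\sigma m(x)-\epsilon'-\gamma\sigma(\Gamma+3).$$

**Part (b).** For a unit vector $u$, define
$$C_u=\{tv:0\le t\le\beta,\ |v|=1,\ \langle v,u\rangle\ge\sin\alpha\},\qquad g_u(z)=\min\{\operatorname{dist}(z,C_u),\Gamma\}.$$
By rotational symmetry, $\bar g=\mathbb Eg_u(G)$ does not depend on $u$. When $u$ is the first coordinate vector,
$$g_u(\sqrt d\,\Theta)=\min\Big\{\Gamma,\min_{0\le t\le\beta}\chi_t(\Omega)\Big\}\ge\Gamma-\sqrt d\,|\Omega-\alpha| .$$
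So (7) gives $\Gamma-3\le\bar g\le\Gamma$.

Let $U$ be uniform on the sphere, and use (5) with
$$w(y)=\epsilon'+\gamma\sigma\Big(\bar g-g_U\Big(\frac{y-x}\sigma\Big)\Big).$$
This function is $\gamma$-Lipschitz, satisfies $|w|\le\epsilon'+\gamma\sigma\Gamma\le1/2$, and has $P_\sigma w(x)=\epsilon'$. The change is therefore admissible.

If $|y-x|\le\sigma\beta$, then $(y-x)/\sigma\in C_U$ with probability at least $\delta$. On that event, $w(y)\ge\epsilon'+\gamma\sigma(\Gamma-3)$. The independent event $\xi=1$ has probability $p$, which completes the proof. ∎
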